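# A Short Proof of the Convergence of MAXQ-Q

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Dietterich's (1998) theorem that the hierarchical learning algorithm MAXQ-Q converges, with probability 1, to a recursively optimal policy. Earlier proofs reduce the theorem to a general result on asynchronous stochastic approximation. The present proof uses only Bellman's equation and textbook martingale theorems. It rests on one inequality: every call of a subtask lowers the worst-case expected remaining length of the episode by at least 1 on average. Measured against that length, the largest limiting error cannot be positive. The argument covers pseudo-rewards, tied actions, and states that are eventually abandoned. It also shows that the original assumption of bounded tables is unnecessary.

## 1 Introduction

MAXQ-Q trains all the subtasks of a hierarchy at once. A convergence proof therefore faces three difficulties beyond those of ordinary Q learning: (a) a node's rewards are estimates supplied by its children, (b) its transition probabilities drift while the children learn, and (c) it chooses actions with one table but reports values from another.

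Work on such problems has followed three routes. The first uses convergence theorems for noisy contractions (Jaakkola, Jordan, & Singh, 1994; Tsitsiklis, 1994). Dietterich (1998, Theorem 3) sketches a proof along this route. His journal paper (2000), which contains the simplest earlier proof that we know, carries it out without pseudo-rewards and then extends it. At each node it checks the contraction, noise, and bias hypotheses of Proposition 4.5 of Bertsekas and Tsitsiklis (1996). Much of the work lies in the theory behind that proposition, which first bounds the iterates and then confines them to a sequence of shrinking boxes.

The second route compares the iterates with simpler averages. It includes the action-replay proof for flat Q learning (Watkins & Dayan, 1992; Regehr & Ayoub, 2021) and the method of Szepesvári and Littman (1999). The third route uses differential equations. Manenti and Iannelli (2025) apply it to a two-level Feudal algorithm whose levels learn on separate time scales.

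Our proof needs no multidimensional approximation theorem, shrinking boxes, or replay process. For each table entry we follow two scalar averages, and a single upper limit then gives both boundedness and convergence. The same calculation shows that the transition probabilities of a learning subtask converge, a step that the earlier proofs infer directly from greedy exploration.

Several ingredients are borrowed. The induction up the hierarchy is Dietterich's. Measuring the noise at the limiting values is the idea of Szepesvári and Littman, and Regehr and Ayoub likewise argue path by path from scalar averages. Division by the largest iterate so far adapts the rescaling arguments of Tsitsiklis and of Jaakkola et al. Expected termination times are the classical weights for shortest path problems (Bertsekas & Tsitsiklis, 1996, Chapter 2). Our contribution is to combine these into one short argument.

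Sections 2 and 3 describe the hierarchy and the values to be learned. Section 4 states the algorithm and the theorem, and Section 5 gives the proof.

## 2 The Hierarchy

A small example shows what convergence should mean. Suppose a subtask has two actions, Left and Right. Each leads at once to one of the same two exits, with equal probabilities, and the exits pay 0 and 2. Both actions are optimal, and their noisy estimates may keep changing order. Convergence must therefore mean that all greedy choices are eventually optimal. If two tied actions had different exit distributions, the parent could face a moving target forever. Dietterich's theorem excludes this by assumption.

Formally, let $M$ be a finite, undiscounted, episodic Markov decision problem (MDP) with transition probabilities $P(s'|s,a)$. A hierarchy is a finite directed acyclic graph with root $0$ whose leaves are the primitive actions. Each composite node $i$ partitions the states into active states $S_i$ and terminal states $T_i$, and $T_i$ includes the states that end the episode.

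Node $i$ may be called only in $S_i$. It then makes a *decision*: it chooses an available child and calls it. When the child returns, $i$ returns if the state is in $T_i$, and otherwise it makes another decision. A leaf returns after one step. Thus every call takes at least one primitive step.

We write $R_i(s'|s,a)$ for the share of the reward assigned to node $i$. If the reward is not decomposed, this is zero except at the leaves. Each composite node also has a pseudo-reward $\tilde R_i(s')$, which vanishes on $S_i$.

We use one standard fact from dynamic programming (Bertsekas & Tsitsiklis, 1996, Chapter 2).

> Suppose that in a finite MDP every stationary deterministic policy is *proper*, that is, terminates with probability 1 from every state. Then the optimal value function is finite and satisfies Bellman's equation. A stationary deterministic policy is optimal exactly when it attains the maximum in that equation in every state.

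Our first assumption (*properness*) is that all stationary deterministic policies of $M$ are proper. Applying the fact with a reward of 1 per step gives a function $\tau$ that is zero when the episode has ended and otherwise satisfies

$$\tau(s)=1+\max_a\sum_{s'}P(s'|s,a)\,\tau(s')\;\ge\;1 .$$

However the actions are chosen, $\tau(\text{current state})$ plus the number of steps taken is a nonnegative supermartingale during an episode. Hence every episode, and every call, ends with probability 1. By optional stopping, any call that begins in $s$ and ends in $s'$ satisfies

$$E[\tau(s')\mid\text{history at the call}]\;\le\;\tau(s)-1. \tag{1}$$

This holds whether the called node follows a fixed policy or is still learning.

## 3 Representing the Limit

We define exit distributions $P^*_a$ and values $V^*_a$ from the leaves upward. For a leaf $a$, put $P^*_a(s'|s)=P(s'|s,a)$ and $V^*_a(s)=\sum_{s'}P(s'|s,a)R_a(s'|s,a)$.

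For a composite node $i$, let $\tilde M_i$ be the MDP with terminal set $T_i$ in which child $a$ has transition probabilities $P^*_a(s'|s)$ and reward $V^*_a(s)+R_i(s'|s,a)+\tilde R_i(s')$. Its policies are proper because all calls end. Its optimal value function $\tilde V^*_i$ is zero on $T_i$, and on $S_i$ it satisfies

$$\tilde V^*_i(s)=\max_a\,[V^*_a(s)+\tilde C^*_i(s,a)], \tag{2}$$

where

$$\tilde C^*_i(s,a)=\sum_{s'}P^*_a(s'|s)\,[\tilde R_i(s')+R_i(s'|s,a)+\tilde V^*_i(s')]. \tag{3}$$

Call an action *optimal* in $s$ if it attains the maximum in (2). The optimal policies of $\tilde M_i$, called *locally optimal*, are those that choose only optimal actions. A hierarchical policy is *recursively optimal* if it is locally optimal at every composite node.

Our second assumption (*harmless ties*) is that, at each composite node $i$ below the root, all locally optimal policies have the same exit distribution $P^*_i(\cdot|s)$. They then collect the same expected pseudo-reward, so they also have the same value $V^*_i(s)$ when pseudo-reward is left out. For $s\in T_i$, let $V^*_i(s)=0$ and let $P^*_i(\cdot|s)$ be the point mass at $s$. Put

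$$C^*_i(s,a)=\sum_{s'}P^*_a(s'|s)\,[R_i(s'|s,a)+V^*_i(s')]. \tag{4}$$

Each optimal action is used by some locally optimal policy. Conditioning on that policy's first transition shows that, for *every* action $a$ that is optimal in $s$,

$$V^*_i(s)=V^*_a(s)+C^*_i(s,a), \tag{5}$$

$$P^*_i(z|s)=\sum_{s'}P^*_a(s'|s)\,P^*_i(z|s'). \tag{6}$$

## 4 The Learning Algorithm

MAXQ-Q stores a table $V_a(s)$ at each leaf and tables $\tilde C_i(s,a)$ and $C_i(s,a)$ at each composite node. Their initial values are arbitrary. A child is *greedy* at node $i$ in state $s$ if it maximizes $V_a(s)+\tilde C_i(s,a)$. With $a^*$ a greedy child, chosen by any rule, the current values of node $i$ are

$$\tilde V_i(s)=V_{a^*}(s)+\tilde C_i(s,a^*),\qquad V_i(s)=V_{a^*}(s)+C_i(s,a^*).$$

Both are zero on $T_i$. When a child $a$ called in $s$ returns in $s'$, node $i$ performs the updates

$$\tilde C_i(s,a):=(1-\alpha)\tilde C_i(s,a)+\alpha\,[\tilde R_i(s')+R_i(s'|s,a)+\tilde V_i(s')], \tag{7}$$

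$$C_i(s,a):=(1-\alpha)C_i(s,a)+\alpha\,[R_i(s'|s,a)+V_i(s')]. \tag{8}$$

A leaf performs $V_a(s):=(1-\alpha)V_a(s)+\alpha R_a(s'|s,a)$. These are Equations (8)–(11) of Dietterich (1998). Learning runs for infinitely many episodes.

Say that a state is *live* for a node if the node makes infinitely many decisions there or, for a leaf, is executed there infinitely often. Table entries at live states are also called live. The other entries are updated only finitely often, so no convergence to the correct values can be claimed for them. The set of live states may be random.

Two more assumptions are needed, each holding with probability 1. The third is that exploration is *GLIE* (greedy in the limit with infinite exploration). This means that each composite node calls each available child infinitely often in each live state, and that its conditional probability of a non-greedy decision, given the history, tends to zero. The fourth is that each learning rate lies in $[0,1]$ and is determined by the history at the call whose outcome it weights, and that over the updates of each live entry

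$$\sum\alpha=\infty\qquad\text{and}\qquad\sum\alpha^2<\infty. \tag{9}$$

Dietterich indexes these sums by node. They must be read entry by entry, as in the proposition that he invokes. Otherwise a node could use rate $1/(n+1)$ at its $n$th decision and explore with probability $1/(n+1)$. A non-greedy action would then receive a finite total rate and might never recover from a low initial value.

**Theorem 1** *Under these four assumptions, the following hold with probability 1.*

*(a) At every composite node, the live entries of $\tilde C_i$ converge to those of $\tilde C^*_i$. From some time on, every greedy action in a live state is optimal.*

*(b) At every node below the root, $V_i\to V^*_i$ on live states and, if the node is composite, $C_i\to C^*_i$ on live entries. The same holds at the root if its locally optimal policies share a value $V_0^*$ without pseudo-reward, as they do when its ties are harmless or $\tilde R_0=0$.*

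*(c) From some time on, every greedy hierarchical policy, started in a live state, behaves exactly as a recursively optimal policy does.*

By GLIE, the exploration policy also chooses optimal actions with probability tending to 1. This is Dietterich's Theorem 3 without his further assumption that the tables stay bounded.

## 5 Proof of Convergence

All limits below hold with probability 1, and $o(1)$ denotes a random sequence that tends to zero. A sequence of calls or updates that turns out to be finite is padded with zeros.

### 5.1 Averages

Consider a *running average* $x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n$ with $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. Then $x_n$ is a convex combination of $x_1,y_1,\dots,y_{n-1}$. The weight of each fixed term tends to zero, because $\prod_{k\ge m}(1-\alpha_k)=0$ for every $m$. In particular, $y_n\to\mu$ implies $x_n\to\mu$.

Both parts of the next lemma are classical. The first is due to Blackwell and Dubins (1962), and the second is the scalar Robbins–Monro averaging law.

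**Lemma 1** *Let $(\mathcal H_n)$ be a filtration and let $y_n$ be uniformly bounded random variables.*

*(a) If $y_n\to0$, then $E[y_n|\mathcal H_n]\to0$.*

*(b) Let $\alpha_n\in[0,1]$ be $\mathcal H_n$-measurable and $y_n$ be $\mathcal H_{n+1}$-measurable. On the event that (9) holds and $E[y_n|\mathcal H_n]\to\mu$, the running average $x_n$ tends to $\mu$.*

**Proof:** (a) By Lévy's martingale convergence theorem, $\limsup_nE[\,|y_n|\mid\mathcal H_n]\le E[\sup_{k\ge m}|y_k|\mid\mathcal H_\infty]$ for every $m$. The right side tends to zero by dominated convergence.

(b) Put $\mu_n=E[y_n|\mathcal H_n]$. For each integer $K$, the martingale $\sum\alpha_n(y_n-\mu_n)$, stopped just before $\sum\alpha_n^2$ exceeds $K$, is bounded in $L^2$ and so converges. Hence on the stated event the tails $r_n=\sum_{k\ge n}\alpha_k(y_k-\mu_k)$ exist and tend to zero. Now

$$x_{n+1}+r_{n+1}=(1-\alpha_n)(x_n+r_n)+\alpha_n(\mu_n+r_n),$$

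so $x_n+r_n$ is a running average of a sequence that tends to $\mu$. **End of Proof.**

### 5.2 The Error at One Node

Call a node $a$ *settled* if it has the following two properties.

- **(S1)** $V_a(s)\to V^*_a(s)$ for every state $s$ that is live for $a$.
- **(S2)** Along the successive calls of $a$, for every state $z$,
$$\Pr(\text{the call ends in }z\mid\text{history at the call})-P^*_a(z\mid\text{starting state})\to0 .$$

Fix a composite node $i$ whose children are settled, and number its decisions $n=1,2,\dots$ across all episodes. Decision $n$ is made in $s_n$, calls $a_n$, ends in $s'_n$, and uses rate $\alpha_n$. If $s'_n\notin T_i$, then $s_{n+1}=s'_n$. Since there are finitely many states, for all large $n$ the state $s_n$ is live and $s'_n$ is live or terminal.

For a given live entry $(s,a)$, let $\langle y\rangle_n$ denote the running average of a sequence $y$ over the updates of that entry before decision $n$, started at zero. Property (S2) and Lemma 1(b) give, for any fixed function $f$,

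$$\langle f(s')\rangle_n\to\sum_{s'}P^*_a(s'|s)f(s'). \tag{10}$$

**Lemma 2** *Let $D_n$ be tables in which decision $n$ changes only the entry $(s_n,a_n)$, according to*

$$D_{n+1}(s_n,a_n)=(1-\alpha_n)D_n(s_n,a_n)+\alpha_n[\xi(s_n,a_n,s'_n)+\eta_n].$$

*Suppose that $\xi$ is a fixed function with $\sum_{s'}P^*_a(s'|s)\xi(s,a,s')=0$ for every entry $(s,a)$, and that*

$$|\eta_n|\le\max_b|D_n(s'_n,b)|+o(1), \tag{11}$$

*where the maximum is zero if $s'_n\in T_i$. Then every live entry of $D_n$ tends to zero.*

**Proof:** Fix a sample path that has a live entry and on which (10) and (11) hold. Put

$$B_n=1+\max_{m\le n}\|D_m\|_\infty,\qquad \lambda=\max_{(s,a)\text{ live}}\ \limsup_n\frac{|D_n(s,a)|}{B_n\,\tau(s)}\;\le\;1 .$$

Since $s'_n$ is eventually live or terminal, (11) gives $|\eta_n|\le B_n(\lambda\tau(s'_n)+\delta_n)$ for some nonnegative $\delta_n\to0$.

Let $(s,a)$ attain the maximum that defines $\lambda$. Unrolling its updates, and using the fact that $B_n$ is nondecreasing, we get

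$$|D_n(s,a)|\le o(1)+|\langle\xi\rangle_n|+B_n\big(\lambda\langle\tau(s')\rangle_n+\langle\delta\rangle_n\big).$$

Here $\langle\delta\rangle_n\to0$, and $\langle\xi\rangle_n\to0$ by (10). By (10) and (1), the limit of $\langle\tau(s')\rangle_n$ is at most $\tau(s)-1$. Dividing by $B_n$ and taking upper limits gives

$$\lambda\,\tau(s)\le\lambda\,(\tau(s)-1).$$

Hence $\lambda=0$, and every live entry is $o(B_n)$.

The other entries change only finitely often. So there is a finite $K$ with $\|D_n\|_\infty\le K+B_n/2$ for all $n$, whence $B_n\le1+K+B_n/2$. Thus $B_n$ is bounded, and the live entries tend to zero. **End of Proof.**

### 5.3 The Induction

**Proof of Theorem 1:** Every leaf is settled, since (S2) holds exactly and (S1) follows from Lemma 1(b). Let $i$ be a composite node whose children are settled. By GLIE, a state that is live for $i$ is live for each child $b$ available there. Therefore

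$$V_b(s)\to V^*_b(s)\quad\text{for every state }s\text{ that is live for }i. \tag{12}$$

*Step 1: the greedy actions.* By (7), the error $D=\tilde C_i-\tilde C^*_i$ obeys the recursion of Lemma 2 with

$$\xi=\tilde R_i(s')+R_i(s'|s,a)+\tilde V^*_i(s')-\tilde C^*_i(s,a),\qquad \eta_n=\tilde V_i(s'_n)-\tilde V^*_i(s'_n).$$

The function $\xi$ has mean zero by (3). Two maxima differ by at most the largest difference of their terms, so (2) and (12) give (11). Hence $\tilde C_i\to\tilde C^*_i$ on live entries. A non-optimal action falls short in (2) by a fixed positive amount, so in a live state it is eventually never greedy. This proves (a) at node $i$.

*Step 2: the reported values.* Suppose that $i$ is covered by (b). By (8), the error $D=C_i-C^*_i$ obeys the same recursion with

$$\xi=R_i(s'|s,a)+V^*_i(s')-C^*_i(s,a),\qquad \eta_n=V_i(s'_n)-V^*_i(s'_n).$$

Now $\xi$ has mean zero by (4). In a live state $s$, the greedy child $a^*$ is eventually optimal, even if it keeps changing. So (5) and (12) give

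$$V_i(s)-V^*_i(s)=D(s,a^*)+o(1).$$

This implies (11), and Lemma 2 gives $C_i\to C^*_i$ on live entries. The same display then gives (S1). This proves (b) at node $i$.

*Step 3: the exit distribution.* Suppose that $i$ is below the root. Fix $z$ and write $h(s)=P^*_i(z|s)$. Let $\mathcal F_n$ be the history just before $a_n$ is chosen, and put

$$e_n=\Pr(\text{the current call of }i\text{ ends in }z\mid\mathcal F_n)-h(s_n).$$

Let $e'_n=0$ if $s'_n\in T_i$, and let $e'_n=e_{n+1}$ otherwise. On $T_i$ the function $h$ is the indicator of $z$, so the tower property gives

$$e_n=E[h(s'_n)-h(s_n)\mid\mathcal F_n]+E[e'_n\mid\mathcal F_n]. \tag{13}$$

By (S2) for the children, Step 1, and (6),

$$\big|E[h(s'_n)-h(s_n)\mid\text{history at the call of }a_n]\big|\le\mathbf 1\{a_n\text{ is not greedy}\}+o(1),$$

where the $o(1)$ term can be taken in $[0,1]$. Conditioning on $\mathcal F_n$ and applying GLIE and Lemma 1(a) shows that the first term of (13) tends to zero.

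Let $\kappa\in[0,1]$ be the least *nonrandom* constant such that $\limsup_n|e_n|/\tau(s_n)\le\kappa$ with probability 1. Then $(|e'_n|-\kappa\tau(s'_n))^+$ lies in $[0,1]$ and tends to zero. Equation (13), Lemma 1(a), and (1) give

$$|e_n|\le\kappa\,E[\tau(s'_n)\mid\mathcal F_n]+o(1)\le\kappa\,(\tau(s_n)-1)+o(1).$$

By minimality, $\kappa\le\kappa\,(1-1/\max_s\tau(s))$. Hence $\kappa=0$ and $e_n\to0$. Restricted to the first decision of each call of $i$, this is (S2). So $i$ is settled, and induction up the graph proves (a) and (b).

For (c), take a greedy policy late enough that its actions in all live states are optimal. Replace its actions in the other states by optimal ones. The result $\pi$ is recursively optimal. If $s$ is live for $i$, then it is live for each available child $a$. If also $P^*_a(s'|s)>0$, then (10), applied to the indicator of $s'$, shows that $s'$ occurs infinitely often as the result. So $s'$ is live or terminal for $i$. Thus $\pi$, started in a live state, makes decisions only in live states, where it agrees with the greedy policy. **End of Proof.**

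## 6 Concluding Remarks

We have proved Dietterich's (1998) convergence theorem from inequality (1) and two classical facts about averages, and boundedness of the tables has become a consequence of the proof. The later variants with discounting, state abstraction, or an ordering of tied actions (Dietterich, 2000) have different hypotheses and are not treated here.

The main saving comes from applying the averaging law only to fixed functions of a child's exit state. All the changing estimates, including those that a child revises during the call itself, enter through the pathwise bound (11). No conditional mean or variance of a learned quantity has to be controlled, and for this reason one lemma serves both tables at every level of the hierarchy.

## References

Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific, Belmont, MA.

Blackwell, D., & Dubins, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.*, *33*, 882–886.

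Dietterich, T. G. (1998). The MAXQ method for hierarchical reinforcement learning. *ICML-98*. Morgan Kaufmann.

Dietterich, T. G. (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *J. Artif. Intell. Res.*, *13*, 227–303. Preprint arXiv:cs/9905014.

Jaakkola, T., Jordan, M. I., & Singh, S. P. (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neur. Comp.*, *6*(6), 1185–1201.

Manenti, M., & Iannelli, A. (2025). Convergence and stability of Q-learning in hierarchical reinforcement learning. arXiv:2511.17351.

Regehr, M. T., & Ayoub, A. (2021). An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Szepesvári, C., & Littman, M. L. (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neur. Comp.*, *11*(8), 2017–2060.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Mach. Learn.*, *16*, 185–202.

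Watkins, C. J. C. H., & Dayan, P. (1992). Q-learning. *Mach. Learn.*, *8*, 279–292.
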